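\documentclass[11pt]{article}
\usepackage[square]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\dMMD}{d_{\mathrm{MMD}}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\norm}[1]{\lVert #1 \rVert}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{principle}{Principle}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{fact}{Fact}[section]

\title{Distributionally Robust Optimization and \\ the Complexity of Fuzzy Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
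\maketitle

\begin{abstract}
Fuzzy $K$-means is one of the most widely used clustering objectives. It has been conjectured to be NP-hard, as $K$-means is already for $K=2$, and known approximation schemes for high-dimensional data take time exponential in $1/\epsilon$. We show that for every fixed number of clusters and every fixed fuzzifier, fuzzy $K$-means can be solved to accuracy $\epsilon$ in time polynomial in the input size and $\log(1/\epsilon)$, in any dimension. When $K$ is part of the input, we show that the problem is NP-hard. One step of the analysis adapts Staib and Jegelka's proof of generalization via distributionally robust optimization: we treat each optimal cluster as an unknown population that lies in a small maximum mean discrepancy ball around a constant number of data points. The method extends beyond clustering. In particular, it finds the mode of a Cauchy kernel density estimate in polynomial time, which answers a question of Luo, Musco and Widdershoven.
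\end{abstract}

\section{Introduction}

Fuzzy $K$-means \citep{dunn,bezdek} is a standard tool for clustering data whose groups overlap. Each point $x_i\in\R^d$ spreads one unit of membership $\pi_{i1},\dots,\pi_{iK}$ over centers $c_1,\dots,c_K$, and the goal is to minimize $\sum_{i,j}\pi_{ij}^m\norm{x_i-c_j}^2$. The exponent $m>1$ is called the fuzzifier, and is usually set to $2$. The limit $m\to1$ gives ordinary $K$-means. The objective is nonconvex, and the alternating heuristic used in practice need not reach a global minimum.

For $K$-means, the cost of finding a global minimum is well understood: when the dimension is unrestricted, even $K=2$ is NP-hard \citep{dasgupta,aloise}. For fuzzy $K$-means, the picture is far less complete. \citet{bbb20} began its complexity theory and gave $(1+\epsilon)$-approximation algorithms for fixed $K$. Their running times are exponential in $1/\epsilon$ or in $d$. The problem has been conjectured to be NP-hard \citep{huleihel}, but to our knowledge neither hardness nor a polynomial-time algorithm is known.

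In this paper, we determine the complexity in both regimes. If $K$ is part of the input, the conjecture is true. If $K$ is fixed, the analogy with $K$-means fails: the global minimum can be computed to any number of bits in polynomial time.

Our proof of Lemma~\ref{lem:sample} adapts an argument of \citet{sj} about distributionally robust optimization (DRO) with maximum mean discrepancy (MMD). They observe that a small MMD ball around a sample contains the population, whatever the dimension, and that the worst expected loss in this ball is controlled by the Hilbert norm of the loss. We let an unknown optimal cluster play the role of the population. First, we show that outside the span of a constant number of data points, the mean of the cluster barely responds to errors in its weights. Second, we use this stability to write all the optimal centers, to high precision, as polynomials in a constant number of unknowns. What remains is an algebraic problem in constant dimension. Our contributions are the following:
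\begin{enumerate}\setlength{\itemsep}{0pt}
\item For a broad class of objectives built from Euclidean distances, we show that all stationary points lie close to polynomially many surfaces of constant dimension (Theorem~\ref{thm:param}). Hence these objectives can be minimized globally in polynomial time (Theorem~\ref{thm:main}).
\item We solve fuzzy $K$-means in polynomial time for fixed $K$ and $m$ (Corollary~\ref{cor:fuzzy}).
\item We do the same for Cauchy kernel mode finding, Student-$t$ location likelihoods, and concave Fermat--Weber problems (Corollary~\ref{cor:mode}).
\item We prove that fuzzy $K$-means is NP-hard for every fixed $m$ when $K$ is part of the input (Theorem~\ref{thm:hard}).
\end{enumerate}

\section{Background and Related Work}

The input consists of rational points $x_1,\dots,x_n\in\R^d$ with rational weights $w_i>0$. Put $s=1/(m-1)$. Minimizing over the memberships by H\"older's inequality leaves a problem in the centers alone:
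\begin{equation}\label{eq:fkm}
\mathrm{(FKM)}\qquad \min_{c_1,\dots,c_K}\ \cost(c),\qquad
\cost(c)=\sum_{i=1}^n w_i\Big(\sum_{j=1}^K\norm{x_i-c_j}^{-2s}\Big)^{-1/s}.
\end{equation}
A point that coincides with a center costs zero. Up to normalization, this is also the objective of power $K$-means \citep{xulange}. Optimal centers cannot in general be expressed by radicals \citep{bbb20}. As is usual in continuous optimization, we therefore say that a problem is solved in \emph{polynomial time} if an $\epsilon$-optimal rational solution is found in time polynomial in the input length and $\log(1/\epsilon)$. All running times count bit operations, and all our algorithms are deterministic.

\paragraph{DRO with maximum mean discrepancy.}
Let $\Hs$ be a reproducing kernel Hilbert space with kernel $k$. A distribution $\PP$ has mean embedding $\mu_\PP=\E_{z\sim\PP}[k(z,\cdot)]$, and $\dMMD(\PP,\PP')=\norm{\mu_\PP-\mu_{\PP'}}_\Hs$ \citep{gretton}. Since $\E_\PP[\ell]=\langle\ell,\mu_\PP\rangle_\Hs$, the Cauchy--Schwarz inequality gives the following.

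\begin{principle}[\citealp{sj}, Corollary 3.2]\label{pr:dro}
If $\PP$ lies in the MMD ball of radius $r$ around $\hat\PP$, then $\E_\PP[\ell]\le\E_{\hat\PP}[\ell]+r\norm{\ell}_\Hs$ for all $\ell\in\Hs$ simultaneously.
\end{principle}

\begin{fact}\label{fact:sample}
Suppose $k(z,z)\le1$ on the support of $\PP$. The empirical distribution $\hat\PP$ of $N$ independent draws has $\E\,\dMMD(\PP,\hat\PP)^2\le1/N$, because variances add in $\Hs$. So some $N$-point sample has $\dMMD(\PP,\hat\PP)\le N^{-1/2}$.
\end{fact}

\citet{sj} apply these two steps to squared losses, bounding the Hilbert norm of a square by writing it as a trace. They work with Gaussian kernels. We need the simpler version for squares of linear functions.

\paragraph{Polynomial inequalities.}
We use one result from real algebraic geometry.

\begin{fact}[\citealp{renegar}]\label{fact:renegar}
Consider $S$ polynomial inequalities in $q$ real variables, of degree at most $D\geq 2$, with integer coefficients of at most $b$ bits. Their feasibility can be decided in time $b^{O(1)}(SD)^{O(q)}$.
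\end{fact}

\paragraph{Further related work.}
Coresets for fuzzy $K$-means reduce the number of points \citep{bbb18}, but do not remove the exponential dependence on $1/\epsilon$. Closest to our structural result is the analysis of \citet{yu}. They show that the stability of one particular stationary point, with all centers at the data mean, is governed by the top eigenvalue of a matrix of trace one. We use a matrix of this kind for every cluster of every stationary point.

For kernel density estimates, \citet{lee} and \citet{luo} find approximate modes in high dimension in time exponential in a power of $1/\epsilon$. The former also combine polynomial approximation with Fact~\ref{fact:renegar}. The latter prove NP-hardness at accuracy $1/n$ for the box kernel, and ask whether any natural kernel admits a polynomial-time algorithm.

Several of our ingredients are classical. Guessing a small sample from each optimal cluster goes back to \citet{inaba}. That the span of a small sample captures the large eigenvalues of a second-moment matrix is due to \citet{fkv}, and Lemma~\ref{lem:sample} is a form of this fact. \citet{vavasis} exploits a constant number of nonconvex directions in quadratic programming. Solving for the other directions by a contraction is the Lyapunov--Schmidt reduction, and we expand the solution in a Lagrange series \citep{good}.

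\section{Stability of cluster means via MMD DRO}\label{sec:stab}

We study a more general problem than \eqref{eq:fkm}. The input now also contains a rational offset $\gamma>0$, and the objective is
\begin{equation}\label{eq:F}
F(c)=\sum_{i=1}^n w_i\,\Phi\big(t_{i1}(c),\dots,t_{iK}(c)\big),\qquad t_{ij}(c)=\gamma+\norm{x_i-c_j}^2 .
\end{equation}
We ask that the loss $\Phi$ be increasing, and that its derivatives vary no faster than power laws.

\begin{definition}\label{def:regular}
A function $\Phi:(0,\infty)^K\to\R$ with partial derivatives $\phi_j=\partial_j\Phi>0$ is \emph{regular} if, for some $\theta\in(0,\pi/2)$ and $\Lambda>0$:
\begin{enumerate}\setlength{\itemsep}{0pt}
\item[(i)] $\Phi$ extends holomorphically to $\Sigma^K$, where $\Sigma=\{t\in\CC\setminus\{0\}:|\arg t|<\theta\}$;
\item[(ii)] $|t_l\,\partial_l\phi_j(t)|\le\Lambda|\phi_j(t)|$ on $\Sigma^K$, for all $j$ and $l$;
\item[(iii)] at a positive rational point, $\Phi$ and each $\phi_j$ can be computed to within $2^{-b}$ in time polynomial in $b$ and the length of the point.
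\end{enumerate}
\end{definition}

Integrating (ii) along a segment in logarithmic coordinates gives
\begin{equation}\label{eq:growth}
|\phi_j(t)|\le|\phi_j(t')|\exp\Big(\Lambda\sum_l|\log t_l-\log t'_l|\Big),\qquad t,t'\in\Sigma^K .
\end{equation}
In this section and the next, $K$ and a regular $\Phi$ are fixed. Constants may depend on them, but never on the input.

Projecting the centers onto the convex hull of the data does not increase $F$. Hence a global minimizer exists, and it is a stationary point. Let $c^*$ be any stationary point, and write
\[
t^*_{ij}=t_{ij}(c^*),\qquad \phi^*_{ij}=\phi_j(t^*_{i1},\dots,t^*_{iK}),\qquad W_j=\sum_i w_i\phi^*_{ij},\qquad \PP_j(i)=\frac{w_i\phi^*_{ij}}{W_j}.
\]
We call the distribution $\PP_j$ the $j$-th \emph{cluster}. Stationarity says that each center is the mean of its cluster:
\begin{equation}\label{eq:mean}
c_j^*=\E_{i\sim\PP_j}[x_i].
\end{equation}
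The clusters are unknown, but Principle~\ref{pr:dro} lets a small sample stand in for them.

\begin{lemma}\label{lem:sample}
Let $z_1,\dots,z_n$ lie in the unit ball of $\R^d$, let $\PP$ be a distribution on their indices, and let $N\ge1$. There is a set $J$ of at most $N$ indices such that the orthogonal projection $\Pi$ onto $\{z_i:i\in J\}^\perp$ satisfies
\[
\big\lVert\Pi\,\E_{i\sim\PP}[g_iz_i]\big\rVert^2\le N^{-1/2}\,\E_{i\sim\PP}\big[|g_i|^2\big]\qquad\text{for all }g\in\CC^n .
\]
\end{lemma}
\begin{proof}
Use the kernel $k(z,z')=(z^Tz')^2$. Its Hilbert space consists of the quadratic forms $z^TAz$ with $A$ symmetric, with squared norm $\mathrm{tr}(A^2)$. Let $J$ index a sample given by Fact~\ref{fact:sample}. For $e\in\R^d$, the squared loss $\ell(z)=(e^T\Pi z)^2$ vanishes on the sample, and $\norm{\ell}_\Hs=\norm{\Pi e}^2\le\norm e^2$. By Principle~\ref{pr:dro},
\[
\E_{i\sim\PP}\big[|e^T\Pi z_i|^2\big]\le N^{-1/2}\norm e^2 .
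\]
Treating real and imaginary parts separately extends this to $e\in\CC^d$. By Cauchy--Schwarz, $|e^T\Pi\,\E[g_iz_i]|^2\le N^{-1/2}\norm e^2\,\E[|g_i|^2]$. Now maximize over unit vectors $e$.
\end{proof}

\subsection{Bounding the effect of wrong distances}

Lemma~\ref{lem:sample} needs bounded vectors, while the data may be spread over many scales. We normalize using two guesses per center. The \emph{anchor} $a_j$ is a data point nearest to $c_j^*$. Put $h_j=c_j^*-a_j$ and $\sigma_j^*=\gamma+\norm{h_j}^2$. The \emph{scale} $\rho_j$ is the power of two with $\rho_j\le\sigma^*_j<2\rho_j$. From the anchors and scales alone, we can form
\[
y_{ij}=x_i-a_j,\qquad \tau_{ij}=\rho_j+\norm{y_{ij}}^2,\qquad z_{ij}=y_{ij}/\sqrt{\tau_{ij}} .
\]
Then $\norm{z_{ij}}\le1$, and
\begin{equation}\label{eq:affine}
t^*_{ij}=\sigma_j^*+\norm{y_{ij}}^2-2y_{ij}^Th_j .
\end{equation}
The number $\tau_{ij}$ is a rough estimate of $t^*_{ij}$, as we verify in Appendix~\ref{app:struct}:

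\begin{lemma}\label{lem:anchor}
For all $i$ and $j$, we have $1/5\le t^*_{ij}/\tau_{ij}\le4$ and $|t^*_{ij}-\tau_{ij}|\le3\sqrt{\rho_j\tau_{ij}}$.
\end{lemma}

Fix a closed, filled ellipse $\Omega\subset\Sigma$ with foci $1/6$ and $5$. Fix $\kappa\in(0,1]$ such that $\Omega$ contains every point within distance $\kappa$ of the interval $[1/6,5]$. Call an array $t\in\CC^{n\times K}$ \emph{admissible} if $t_{ij}/\tau_{ij}\in\Omega$ for all $i,j$. Admissible arrays form a convex set that contains $t^*$ and $\tau$. We write $t_i$ for the $i$-th row of $t$.

Apply Lemma~\ref{lem:sample} to the vectors $(z_{ij})_i$ and the cluster $\PP_j$, obtaining a set $J_j$ and a projection $\Pi_j$. After discarding indices, we may assume that the vectors $y_{ij}$, $i\in J_j$, are linearly independent. Split
\[
h_j=u_j^*+v_j^*,\qquad u_j^*\in\mathrm{span}\{y_{ij}:i\in J_j\},\qquad v_j^*=\Pi_jh_j .
\]
The part $u^*_j$ has at most $N$ degrees of freedom. To study the high-dimensional part $v_j^*$, define
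\[
V_j(t)=\frac1{W_j}\,\Pi_j\sum_i w_i\,\phi_j(t_i)\,y_{ij}.
\]
By \eqref{eq:mean}, $V(t^*)=v^*$. We measure tuples $v\in(\CC^d)^K$ and arrays $e\in\CC^{n\times K}$ by
\[
\norm v_W^2=\sum_jW_j\norm{v_j}^2,\qquad \norm e_\tau^2=\sum_{i,j}w_i\phi^*_{ij}\,\frac{|e_{ij}|^2}{\tau_{ij}} .
\]
These norms depend on $c^*$, and appear only in the analysis. The main result of this section is that $V$ is insensitive to the distances it is given.

\begin{theorem}\label{thm:stab}
There is a constant $C_1$, depending only on $\Phi$, such that all admissible $t,t'$ satisfy
\[
\norm{V(t)-V(t')}_W\le\eta\,\norm{t-t'}_\tau,\qquad\text{where }\eta=C_1KN^{-1/4}.
\]
\end{theorem}
\begin{proof}
The set $\Omega$ is compact in $\Sigma$. So by (ii) and \eqref{eq:growth}, there is a constant $C_1$ with $|\partial_l\phi_j(t_i)|\le C_1\phi^*_{ij}/\tau_{il}$ for every admissible $t$. Since $\partial_l\phi_j=\partial_j\phi_l$, the same quantity is also at most $C_1\phi^*_{il}/\tau_{ij}$. The geometric mean of the two bounds is
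\begin{equation}\label{eq:mixed}
|\partial_l\phi_j(t_i)|\le C_1\sqrt{\frac{\phi^*_{ij}\,\phi^*_{il}}{\tau_{ij}\,\tau_{il}}}.
\end{equation}
Let $e=t-t'$ and $g_{ij}=\sqrt{\tau_{ij}}\,(\phi_j(t_i)-\phi_j(t'_i))/\phi^*_{ij}$. Then $V_j(t)-V_j(t')=\Pi_j\E_{i\sim\PP_j}[g_{ij}z_{ij}]$, and so
\begin{align*}
W_j\norm{V_j(t)-V_j(t')}^2
&\overset{(a)}{\le}N^{-1/2}\sum_iw_i\phi^*_{ij}|g_{ij}|^2\\
&\overset{(b)}{\le}N^{-1/2}C_1^2\sum_iw_i\Big(\sum_l\sqrt{\phi^*_{il}/\tau_{il}}\;|e_{il}|\Big)^2
\overset{(c)}{\le}N^{-1/2}C_1^2K\norm e_\tau^2 .
\end{align*}
Here (a) is Lemma~\ref{lem:sample}, (b) integrates \eqref{eq:mixed} along the segment from $t'_i$ to $t_i$, and (c) is Cauchy--Schwarz. Summing over $j$ completes the proof.
\end{proof}

From now on, we fix the constant $N$ so that
\begin{equation}\label{eq:eta}
\eta\le\frac{\kappa}{360\sqrt K}.
\end{equation}

\section{Connections to optimization in constant dimension}\label{sec:alg}

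Theorem~\ref{thm:stab} suggests treating $u_j^*$, $\sigma_j^*$ and $1/W_j$ as unknowns, and recovering $v^*$ from them by fixed-point iteration. There are two obstacles. First, if we iterate symbolically, the degree grows exponentially with the number of steps. Second, the clusters may live at very different scales, so that an error which is harmless for one of them makes the distances of another inadmissible. We avoid the first obstacle with a power series, and the second by introducing the clusters one at a time.

Throughout, $B$ is a number of bits of precision, and $\poly$ denotes a quantity bounded by a polynomial in $B$ and the input length. The polynomial depends only on $\Phi$.

\subsection{Parametrizing stationary points}

\begin{theorem}\label{thm:param}
Let $q=K(N+2)$. In time $\poly$, one can compute a number $\Xi$ and a list of polynomial maps $C:\R^q\to(\R^d)^K$ with rational coefficients, with the following property. Every stationary point $c^*$ of $F$ satisfies $\norm{C(\xi^*)-c^*}\le2^{-B}$ for some listed $C$ and some $\xi^*\in[-\Xi,\Xi]^q$.
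\end{theorem}

The proof uses two tools, both proved in Appendix~\ref{app:poly}. The first replaces the loss by polynomials. The second expands a fixed point in a series whose degrees grow only linearly.

\begin{proposition}\label{prop:approx}
Let $g$ be $\Phi$ or some $\phi_j$. Given positive rationals $\tau_1,\dots,\tau_K$ and an integer $b$, one can compute a rational polynomial that is within $2^{-b}$ of $g$ on $\tau_1\Omega\times\dots\times\tau_K\Omega$. The time is polynomial in $b$ and the lengths of the $\tau_l$.
\end{proposition}

\begin{lemma}\label{lem:series}
Let $G(\xi,e)$ be a polynomial map with values in the same space as $e$. There is a unique formal series $e(\lambda)=\sum_{l\ge1}e_l(\xi)\lambda^l$ with $e=\lambda G(\xi,e)$. The $L$-th iterate of $e\leftarrow\lambda G(\xi,e)$, started at $0$, agrees with it up to order $L$. Moreover:
\begin{enumerate}\setlength{\itemsep}{0pt}
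\item[(a)] Suppose that $G$ has degree at most $D$, that its coefficients have common denominator $Q$, and that in each coordinate their absolute values sum to at most $A$. Then the coefficient of $\lambda^l$ in any iterate satisfies the same three bounds with $lD$, $Q^l$ and $A^l$.
\item[(b)] Fix $\xi$ and a norm. Suppose $\norm{G(\xi,e)}\le R/12$ for all complex $e$ with $\norm e\le R$. Then $\norm{e_l(\xi)}\le3^{-l}R$, and $\bar e=\sum_le_l(\xi)$ satisfies $\bar e=G(\xi,\bar e)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:param}]
Put $R_j=\sqrt{W_j\rho_j}$. We enumerate all choices of anchors $a_j$, scales $\rho_j$ and sets $J_j$, together with the order of the numbers $R_j$. By \eqref{eq:mean}, stationary centers lie in the convex hull of the data. So $\gamma/2\le\rho_j\le\gamma+\Delta^2$, where $\Delta$ is the diameter of the data, and there are $\poly$ choices in total. We build one map for each choice, and analyze the choice that is correct for $c^*$. To lighten notation, assume the order is $R_1\ge\dots\ge R_K$, and put $R_{K+1}=0$.

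\emph{Precision.} We have $\gamma\le t^*_{ij}\le\gamma+\Delta^2$. By \eqref{eq:growth}, all $W_j$ and $R_j$ therefore lie between $2^{-\poly}$ and $2^{\poly}$. Without knowing $c^*$, we can thus fix $\delta=2^{-\poly}$ and an integer $L=\poly$ such that
\begin{equation}\label{eq:delta}
\delta\le\eta R_K,\qquad 3\delta\le2^{-B}\min_j\sqrt{W_j},\qquad 3^{-L}R_1\le\delta .
\end{equation}
By Proposition~\ref{prop:approx}, compute polynomials $\tilde\phi_{ij}$ that approximate $\phi_j$ on $\prod_l\tau_{il}\Omega$. An error of $2^{-\poly}$ ensures that using them in the definition of $V$ changes $V(t)$ by at most $\delta$ in $\norm\cdot_W$, for every admissible $t$.

\emph{Construction.} The unknowns $\xi$ are scalars $\sigma_j$, $\beta_j$ and $(\alpha_{ij})_{i\in J_j}$, for $j=1,\dots,K$. There are at most $q$ of them. Write $u_j=\sum_{i\in J_j}\alpha_{ij}y_{ij}$. For $0\le p\le K$, define
\[
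T^p_{ij}(\xi,v)=\begin{cases}\sigma_j+\norm{y_{ij}}^2-2y_{ij}^T(u_j+v_j),&j\le p,\\ \tau_{ij},&j>p,\end{cases}
\qquad
M^p_j(\xi,v)=\beta_j\,\Pi_j\sum_iw_i\,\tilde\phi_{ij}\big(T^p_i(\xi,v)\big)\,y_{ij}.
\]
Thus $M^p$ uses rough distances for the clusters after the $p$-th, but it still returns all $K$ components. The map $M^0$ does not depend on $v$, and we call it $P^0(\xi)$. For $p\ge1$, apply Lemma~\ref{lem:series} to
\[
G(\xi,e)=M^p\big(\xi,P^{p-1}(\xi)+e\big)-P^{p-1}(\xi),
\]
and set $P^p=P^{p-1}+e_1+\dots+e_L$. The listed map is $C_j(\xi)=a_j+u_j+P_j^K(\xi)$.

\emph{Running time.} The projections $\Pi_j$ are rational. Suppose $P^{p-1}$ has degree and length $\poly$. Then $D$, $\log Q$ and $\log A$ in Lemma~\ref{lem:series}(a) are $\poly$. We compute $e_1,\dots,e_L$ by $L$ iterations in $\mathbb Q[\xi,\lambda]$ modulo $\lambda^{L+1}$. In doing so, we evaluate $M^p$ by its defining formula, and never expand it in the variables $v$. Every polynomial that occurs has at most $q+1$ variables, and by Lemma~\ref{lem:series}(a) it has degree and coefficient length $\poly$. So $P^p$ is computed in time $\poly$. There are only $K$ stages, so the total time is $\poly$.

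\emph{Accuracy.} Let $\xi^*$ be given by $\sigma_j=\sigma^*_j$, $\beta_j=1/W_j$ and $u_j=u_j^*$. Its entries are bounded by some $\Xi=2^{\poly}$, using Cramer's rule for the $\alpha_{ij}$. For the rest of the proof, we set $\xi=\xi^*$ and drop it from the notation. By \eqref{eq:affine}, $T^p_{ij}(v^*)=t^*_{ij}$ for $j\le p$.

Let $p\ge1$, and let $v$ be complex with $\norm{v-v^*}_W\le\kappa R_p$. For $j\le p$ we have $R_p\le R_j$, so $\norm{v_j-v_j^*}\le\kappa\sqrt{\rho_j}$ and
\[
|T^p_{ij}(v)-t^*_{ij}|\le2\norm{y_{ij}}\,\norm{v_j-v^*_j}\le2\kappa\norm{y_{ij}}\sqrt{\rho_j}\le\kappa\tau_{ij}.
\]
Hence $T^p(v)$ is admissible. Using the first of these inequalities for $j\le p$, and Lemma~\ref{lem:anchor} for $j>p$, we also get
\[
\norm{T^p(v)-t^*}_\tau^2\le4\norm{v-v^*}_W^2+9\sum_{j>p}W_j\rho_j .
\]
Since $V(t^*)=v^*$, Theorem~\ref{thm:stab} now gives
\begin{equation}\label{eq:key}
\norm{M^p(v)-v^*}_W\le2\eta\norm{v-v^*}_W+3\sqrt K\eta R_{p+1}+\delta .
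\end{equation}
For $p=0$, the same argument gives $\norm{P^0-v^*}_W\le3\sqrt K\eta R_1+\delta$. This is the base case of the claim
\begin{equation}\label{eq:ind}
\norm{P^p-v^*}_W\le6\sqrt K\eta R_{p+1}+3\delta,\qquad 0\le p\le K .
\end{equation}
Assume the claim for $p-1$, and put $R=\kappa R_p/2$. By \eqref{eq:delta} and \eqref{eq:eta}, $\norm{P^{p-1}-v^*}_W\le9\sqrt K\eta R_p\le R$. So \eqref{eq:key} applies to $v=P^{p-1}+e$ whenever $\norm e_W\le R$, and yields
\[
\norm{G(e)}_W\le2\eta\kappa R_p+3\sqrt K\eta R_{p+1}+\delta+9\sqrt K\eta R_p\le15\sqrt K\eta R_p\le R/12 .
\]
By Lemma~\ref{lem:series}(b), $\bar v=P^{p-1}+\bar e$ is a fixed point of $M^p$, with $\norm{\bar e}_W\le R$ and $\norm{P^p-\bar v}_W\le3^{-L}R\le\delta$. Applying \eqref{eq:key} to $\bar v$ and using $2\eta\le1/2$, we find $\norm{\bar v-v^*}_W\le6\sqrt K\eta R_{p+1}+2\delta$. This proves \eqref{eq:ind}.

At $p=K$, the claim reads $\norm{P^K-v^*}_W\le3\delta$. By \eqref{eq:delta}, $\norm{C(\xi^*)-c^*}\le2^{-B}$.
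\end{proof}

\subsection{Algorithmic implications}

It remains to search each surface.

\begin{theorem}\label{thm:main}
Fix $K$ and a regular $\Phi$. Given an instance of \eqref{eq:F} in any dimension and $\epsilon\in(0,1)$, one can compute rational centers $c$ with $F(c)\le\min F+\epsilon$, in time polynomial in the input length and $\log(1/\epsilon)$.
\end{theorem}
\begin{proof}
Let $c^*$ be a global minimizer. By \eqref{eq:growth}, on a ball of radius $2^b$ about the origin, $F$ has a Lipschitz constant whose logarithm is polynomial in $b$ and the input length. Using Lemma~\ref{lem:anchor} and $\tau_{ij}\ge\gamma/2$, we can therefore choose $B\ge\log_2(1/\epsilon)$, polynomial in the input length and $\log(1/\epsilon)$, so that every $c$ within $2^{-B}$ of $c^*$ satisfies
\[
F(c)\le F(c^*)+\epsilon/8\qquad\text{and}\qquad t_{ij}(c)/\tau_{ij}\in[1/6,5]\quad\text{for all }i,j .
\]
For each map $C$ built in Theorem~\ref{thm:param}, with its own array $\tau$, let
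\[
\mathcal S=\big\{\xi\in[-\Xi,\Xi]^q:\ t_{ij}(C(\xi))/\tau_{ij}\in[1/6,5]\text{ for all }i,j\big\}.
\]
Proposition~\ref{prop:approx}, applied to $\Phi$, gives a polynomial $\tilde F(\xi)$ of degree and length $\poly$ that is within $\epsilon/8$ of $F(C(\xi))$ on $\mathcal S$. For the correct choice, $\xi^*\in\mathcal S$ and $\tilde F(\xi^*)\le F(c^*)+2\epsilon/8$.

Since $q$ is constant, Fact~\ref{fact:renegar} decides in time $\poly$ whether a given box contains a point of $\mathcal S$ at which $\tilde F$ is at most a given threshold. If $\mathcal S$ is empty, we discard $C$. Otherwise, bisection finds a feasible threshold within $\epsilon/8$ of $\min_{\mathcal S}\tilde F$. We then repeatedly halve the box, always keeping a feasible half. After $\poly$ steps, $F\circ C$ varies by at most $\epsilon/8$ on the box. The image of its center under $C$ is our candidate.

For the correct choice, the candidate has value at most $F(c^*)+5\epsilon/8$. We evaluate $F$ at all candidates to within $\epsilon/8$, and return the best one.
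\end{proof}

The degree of the polynomial running time is large and grows with $K$. Theorem~\ref{thm:main} is a statement about complexity, and we do not propose the algorithm for practical use.

\subsection{Implications: fuzzy clustering and mode finding}

We now return to problem \eqref{eq:fkm}.

\begin{corollary}\label{cor:fuzzy}
Fix $K$ and a rational $m>1$. Given weighted points in any dimension and $\epsilon\in(0,1)$, one can compute centers with $\cost(c)\le(1+\epsilon)\min\cost$, in time polynomial in the input length and $\log(1/\epsilon)$.
\end{corollary}
\begin{proof}
We first check that $\Phi(t)=Z^{-1/s}$, where $Z=\sum_jt_j^{-s}$, is regular. Take $\theta=\min\{1,\pi/(3s)\}$. On $\Sigma^K$, each $t_j^{-s}$ has argument less than $\pi/3$ in absolute value. So $\mathrm{Re}\,Z\ge\frac12\sum_j|t_j^{-s}|$, and $\Phi$ is holomorphic. Moreover,
\[
\phi_j=t_j^{-s-1}Z^{-1/s-1},\qquad \frac{t_l\,\partial_l\phi_j}{\phi_j}=(s+1)\Big(\frac{t_l^{-s}}{Z}-\mathbf 1_{j=l}\Big).
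\]
Thus (ii) holds with $\Lambda=3(s+1)$. Condition (iii) requires only rational powers.

Next, $\Phi(t)$ is the minimum of $\sum_j\pi_j^mt_j$ over the simplex, on which $\sum_j\pi_j^m\le1$. Hence $\cost\le F\le\cost+\gamma\sum_iw_i$. Taking $\gamma$ exponentially small, Theorem~\ref{thm:main} minimizes $\cost$ to any additive error $2^{-\poly}$.

Finally, we convert this to relative error. If there are at most $K$ distinct points, we put centers on them. Otherwise two distinct points share a nearest center, so one of them is at distance at least $r/2$ from all centers, where $r$ is the least distance between distinct points. Then $\min\cost\ge K^{-1/s}r^2\min_iw_i/4\ge2^{-\poly}$.
\end{proof}

The case $K=1$ of Theorem~\ref{thm:main} already covers several nonconvex problems in statistics.

\begin{corollary}\label{cor:mode}
Fix a rational $\alpha>0$. The following can be solved to additive error $\epsilon$ in any dimension, in time polynomial in the input length and $\log(1/\epsilon)$:
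\begin{enumerate}\setlength{\itemsep}{0pt}
\item maximizing the kernel density estimate $\frac1n\sum_i(1+\norm{x_i-c}^2/\gamma)^{-\alpha}$;
\item minimizing $\sum_i\log(\gamma+\norm{x_i-c}^2)$, which is maximum likelihood for the location of a spherical Student-$t$ distribution;
\item minimizing $\sum_iw_i\norm{x_i-c}^{\alpha}$, for $\alpha<1$.
\end{enumerate}
\end{corollary}
\begin{proof}
The losses $-t^{-\alpha}$, $\log t$ and $t^{\alpha/2}$ are regular, since their derivatives are positive multiples of powers of $t$. In the third problem, the offset changes the objective by at most $\gamma^{\alpha/2}\sum_iw_i$, so we take it exponentially small.
\end{proof}

In the first problem the maximum is at least $1/n$, so the result also holds for relative error. The case $\alpha=1$ is the Cauchy kernel, one of those studied by \citet{luo}. Their question therefore has a positive answer.

\section{Hardness and connections to $K$-means}\label{sec:hard}

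Corollary~\ref{cor:fuzzy} fixes two parameters, and both restrictions are needed. The fuzzy cost of any centers lies between $K^{1-m}$ times their $K$-means cost and the $K$-means cost itself. So if $m$ is part of the input, taking it exponentially close to $1$ transfers the NP-hardness of $2$-means. For fixed $m$ this comparison is too coarse, and hardness has to come from the number of clusters.

\begin{theorem}\label{thm:hard}
Fix a rational $m>1$, and let $K$ be part of the input. There is a constant $a>0$ such that approximating $\min\cost$ within a factor $1+n^{-a}$ is NP-hard. This holds even for a multiset of $n$ points of $\{0,1\}^d$ with unit weights.
\end{theorem}

The reduction is from independent set. We add many heavy points, each of which pins down a center. Against this background, a remaining center is useful only if it sits almost on a data point, so the problem becomes a choice of which points to leave uncovered. The proof is in Appendix~\ref{app:hard}.

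\appendix

\section{Proofs for Section~\ref{sec:stab}}\label{app:struct}

\begin{proof}[Proof of Lemma~\ref{lem:anchor}]
Since $a_j$ is a nearest data point, $\norm{h_j}\le\norm{x_i-c_j^*}$. Hence $\rho_j\le\sigma^*_j\le t^*_{ij}$ and $\norm{y_{ij}}\le2\norm{x_i-c_j^*}$, which gives $\tau_{ij}\le5t^*_{ij}$. In the other direction,
\[
t^*_{ij}\le\gamma+2\norm{h_j}^2+2\norm{y_{ij}}^2\le4\rho_j+2\norm{y_{ij}}^2\le4\tau_{ij}.
\]
Finally, $|\sigma^*_j-\rho_j|\le\rho_j$ and $\norm{h_j}\le\sqrt{2\rho_j}$. So by \eqref{eq:affine} and Cauchy--Schwarz,
\[
|t^*_{ij}-\tau_{ij}|\le\sqrt{\rho_j}\,\big(\sqrt{\rho_j}+2\sqrt2\,\norm{y_{ij}}\big)\le3\sqrt{\rho_j\tau_{ij}}.\qedhere
\]
\end{proof}

\section{Polynomial approximation bounds}\label{app:poly}

\begin{proof}[Proof of Proposition~\ref{prop:approx}]
Choose a larger closed ellipse $\Omega'\subset\Sigma$ with the same foci as $\Omega$. On $\prod_l\tau_l\Omega'$ we have $|g|\le A$, where $\log A$ is polynomial in the lengths of the $\tau_l$. For $\phi_j$ this is \eqref{eq:growth}. For $\Phi$, it follows by integrating along the segment from $(1,\dots,1)$.

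Rescale each variable so that the foci are $\pm1$. Then $\Omega$ and $\Omega'$ become Bernstein ellipses with fixed parameters $1<r<r'$. We use three standard facts, one variable at a time \citep[Chapters 4 and 8]{trefethen}. The tensor Chebyshev coefficient of $g$ with multi-index $\nu$ has modulus at most $2^KA\,(r')^{-|\nu|}$. The Chebyshev polynomial of degree $l$ is bounded by $r^l$ on $\Omega$. Interpolation at $D+1$ Chebyshev points preserves the Chebyshev polynomials of degree at most $D$, and replaces every other one by one of these. It follows that the tensor interpolant has error at most
\[
2^{K+1}A\sum_{\nu:\,\max_l\nu_l>D}(r/r')^{|\nu|}=O\big(A\,(r/r')^D\big)
\]
on $\Omega^K$. This is at most $2^{-b-1}$ for some $D=O(b+\log A)$.

The Chebyshev coefficients of the interpolant are cosine sums of the values of $g$ at $(D+1)^K$ real nodes. By Cauchy's estimate, $g$ is $O(A)$-Lipschitz on $[-1,1]^K$. So by (iii), these coefficients can be computed to polynomially many bits in polynomial time. An error of $\zeta$ in each coefficient changes the interpolant by at most $(D+1)^Kr^{KD}\zeta$ on $\Omega^K$. Polynomially many bits make this at most $2^{-b-1}$.
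\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:series}]
The coefficient of $\lambda^l$ in $\lambda G(\xi,e)$ depends only on $e_1,\dots,e_{l-1}$. This gives existence, uniqueness and the statement about iterates.

For (a), note that this coefficient is a sum of terms of the following form: a term of $G$, with its $e$-variables replaced by coordinates of $e_{l_1},e_{l_2},\dots$, where $l_1+l_2+\dots=l-1$. By induction on the number of iterations, it has degree at most $D+(l-1)D$ and denominator dividing $Q\cdot Q^{l-1}$. For the last bound, give a polynomial in $(\xi,\lambda)$ the norm that sums the absolute values of its coefficients, with weight $A^{-l}$ on $\lambda^l$. This norm is submultiplicative. If every coordinate of $e$ has norm at most $1$, then every coordinate of $\lambda G(\xi,e)$ has norm at most $A^{-1}A=1$. So all iterates have this property, which gives the bound $A^l$.

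For (b), Cauchy's estimate shows that $G(\xi,\cdot)$ is $\frac16$-Lipschitz on the ball $\norm e\le R/2$. For $|\lambda|\le3$, the map $e\mapsto\lambda G(\xi,e)$ therefore sends this ball into itself and is $\frac12$-Lipschitz. Its iterates from $0$ converge uniformly in $\lambda$. The limit is holomorphic for $|\lambda|<3$, is bounded by $R/2$, and solves $e=\lambda G(\xi,e)$. By uniqueness, its Taylor series is $e(\lambda)$. Cauchy's estimate gives $\norm{e_l(\xi)}\le3^{-l}R$, and setting $\lambda=1$ gives the fixed point.
\end{proof}

\section{Proofs for Section~\ref{sec:hard}}\label{app:hard}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
It is NP-hard to decide whether a cubic graph on $\nu$ vertices has an independent set of a given size $r$, where $1\le r<\nu$ \citep{gj}. In this proof, implied constants depend only on $m$. Let $\zeta>0$ be a sufficiently small constant, also depending only on $m$. Put $\varrho=\zeta/\nu^2$, and choose an integer $M\ge\nu^2\varrho^{-2s}/\zeta$ that is polynomial in $\nu$.

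\emph{Construction.} Represent each vertex by the indicator vector of its three edges. Add $M$ \emph{heavy} points, each the indicator of three new coordinates, and each repeated $H=12rM^4$ times. The squared distance between distinct points is $4$ for adjacent vertices and $6$ otherwise. Set $K=M+\nu-r$. A point $x$ costs $S(x)^{-1/s}$, where $S(x)=\sum_j\norm{x-c_j}^{-2s}$. Define
\[
\beta=4^{-s}-6^{-s},\qquad A=6^{-s}K+3\beta,\qquad Y=rA^{-1/s}\le6rK^{-1/s}.
\]

\emph{Completeness.} Given an independent set of size $r$, put one center on each heavy point and on each vertex outside the set. Each vertex in the set has $S=A$, and every other point costs zero. The total cost is $Y$.

\emph{Soundness.} Suppose there is no independent set of size $r$, and consider any centers of cost at most $2Y$. A point at distance $\Delta$ from its nearest center costs at least $K^{-1/s}\Delta^2$. For a heavy point this gives $H\Delta^2\le12r$, so some center lies within $M^{-2}$ of it. Choose one such center for each heavy point. These $M$ centers are distinct, and together they contribute $6^{-s}M+O(1/M)$ to $S(x)$ at each vertex $x$.

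Call the other $\nu-r$ centers \emph{free}. Call a vertex \emph{covered} if a free center lies within distance $\varrho$ of it. No center covers two vertices, so at least $r$ vertices are uncovered. There are two cases.

Suppose at least $r+1$ vertices are uncovered. Each of them has
\[
S\le6^{-s}M+O(\nu\varrho^{-2s})\le A\,\big(1+O(\zeta/\nu)\big).
\]
The cost is then at least $(r+1)A^{-1/s}(1-O(\zeta/\nu))\ge Y\big(1+\frac1{2r}\big)$.

Suppose instead that exactly $r$ vertices are uncovered. Then the free centers correspond one to one to the covered vertices. An uncovered vertex with $b$ covered neighbors has
\[
S=6^{-s}K+b\beta+O(\nu\varrho+1/M)=6^{-s}K+b\beta+O(\zeta/\nu).
\]
The uncovered vertices span an edge, so the average of $b$ over them is at most $3-2/r$. The average of $S$ is therefore at most $A-\beta/r$. Since $S^{-1/s}$ is convex and decreasing, the cost is at least $r(A-\beta/r)^{-1/s}\ge Y\big(1+\frac{\beta}{srA}\big)$.

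In both cases, the cost exceeds $Y$ by a factor $1+\Omega(1/(rK))$. The instance has $n=\nu+HM$ points, which is polynomial in $\nu$ and at least $rK$. The theorem follows.
\end{proof}

\end{document}
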